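# Counting Triangles Without a Hint: Tight Space–Pass Trade-offs for Parameter-Free Graph Streaming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of counting triangles in an arbitrary-order graph stream when no estimate of the count is supplied. Given such an estimate, the optimal space for constantly many passes is $\widetilde\Theta(\min\{m/\sqrt T,\ m^{3/2}/T\})$, where $m$ is the number of edges and $T$ is the number of triangles. Without it, we prove that this space bound takes $\Theta(\log m/\log\log m)$ passes. In random-order streams, by contrast, Etgar, Gilbert, Liu and McGregor (2026) attain it for $T\le m$ in $O(\log\log m)$ passes. More precisely, we show that with $P$ passes the optimal overhead in space is $m^{1/x_P}$ up to polylogarithmic factors, where $x_P=\frac{2P}{3}+\frac29\left(1-(-\frac12)^P\right)$.

## 1 Introduction

Triangle counting is the problem with which the study of subgraph counting in streams began [BKS02]. The $m$ edges of a graph arrive in an arbitrary order, and the goal is to approximate the number $T$ of triangles using little memory. For a constant number of passes, the space complexity is known to be

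$$S(T):=\min\left\{\frac{m}{\sqrt T},\ \frac{m^{3/2}}{T}\right\}$$

up to polylogarithmic factors [CJ17, MVV16, BC17].

This bound comes with a caveat. The algorithms set their sampling rates using $T$, so they must be handed a constant-factor estimate of the quantity they are asked to estimate. The usual remedy is *geometric search*: start from the guess $m^{3/2}$, and halve the guess whenever a run shows it to be too large. This preserves the space bound but raises the number of passes to $O(\log m)$. Dividing by $\log m$ at each step gives $O(\log m/\log\log m)$ passes, and larger steps give $P$ passes with a space overhead of $m^{O(1/P)}$.

Etgar, Gilbert, Liu and McGregor [EGLM26] recently set out to beat geometric search. They call an algorithm *parameter-free* if it is given $m$ but nothing that depends on $T$. For *random-order* streams on $n$ vertices, they give a parameter-free algorithm with $O(\log\log n)$ passes and expected space $\widetilde O((m+T)/\sqrt T)$. It tries many guesses on different segments of a single pass, and so it depends on the random order. For the standard model, the following question has remained open:

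> *How many passes over an arbitrary-order stream does it take to count triangles in $\widetilde O(S(T))$ space without an estimate of $T$? With fewer passes, how much more space is needed?*

We answer both parts. Define

$$x_{-1}=x_0=0,\qquad x_{p+1}=1+\frac{x_p+x_{p-1}}2,\qquad\text{so that}\qquad x_p=\frac{2p}3+\frac29\left(1-\left(-\tfrac12\right)^p\right). \tag{1}$$

**Result 1** (Informal version of Corollary 3.3). *The least $\alpha\ge1$ for which a parameter-free $P$-pass algorithm can approximate $T$ in expected space $\alpha\cdot S(T)$ is $m^{1/x_P}$, up to polylogarithmic factors. In particular, $\Theta(\log m/\log\log m)$ passes are necessary and sufficient for space $\widetilde O(S(T))$.*

| Passes $P$ | 1 | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|---|
| Optimal overhead | $m$ | $m^{2/3}$ | $m^{4/9}$ | $m^{8/23}$ | $m^{16/57}$ | $m^{3/(2P+O(1))}$ |

Thus geometric search uses asymptotically the right number of passes, and there is an almost exponential gap between arbitrary and random order. The lower bound holds for every finite approximation ratio. The $\Omega(\log m/\log\log m)$ bound holds even if the space guarantee is required only with probability $2/3$ and only for $T\le m$ (Theorem 3). Result 1 is a special case of a characterization that covers *every* prescribed dependence of the space on $T$ (Theorems 1 and 2).

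### 1.1 Our Techniques

We build on an idea of Assadi and Wang [AW24], who proved a pass lower bound for finding the best arm of a streaming bandit instance whose reward gap is unknown. Their stream consists of batches at geometrically separated scales, with the hardest batch first. Any batch may turn out to be the one that determines the gap, and hence the sample budget. An algorithm must therefore be *conservative* on a batch until it has ruled out all the easier ones. These arrive later, so it rules out only one batch per pass.

We carry this idea from samples to bits of memory. Each of our batches encodes a set disjointness instance. It contains no triangle if the sets are disjoint, and $T_p$ triangles otherwise. An algorithm that has not yet solved the $p$-th instance cannot afford much more than $\alpha S(T_p)$ space, which is too little to solve the next one.

The analysis in [AW24] follows the posterior distribution of each batch given the arm pulls. A general streaming algorithm reads all of its input, so we need a different argument. We treat *the algorithm's decision to enlarge its memory* as the output of a communication protocol. The protocol is cheap because the players exchange only states from before the enlargement. Hence the decision is almost independent of whether the enlargement is permitted.

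This gives an overhead of $m^{\Omega(1/P)}$. For the exact exponent, we must understand what an algorithm can learn while its memory is growing. We show that a pass with space $b$ followed by a pass with space $a\ge b$ is worth the same as constantly many passes with space $\sqrt{ab}$. One direction uses lopsided set disjointness, and the other uses a new two-pass estimator with unequal space in its passes. The space $s_p$ available in pass $p$ therefore obeys $s_{p+1}\approx\alpha\sqrt{s_ps_{p-1}}$, and taking logarithms gives (1).

### 1.2 Related Work

Jayaram and Kallaugher [JK21] remark that a single-pass algorithm cannot adapt its space to $T$, since the triangles may appear only in the last few updates. Eden, Rubinfeld and Vasilyan [ERV25] remove the need for a trusted bound on the arboricity, but their streaming algorithm still takes an estimate of $T$. Besides their algorithms, [EGLM26] prove an $\Omega(m/\sqrt\beta)$ space bound for parameter-free estimation with additive error $\beta$, building on the random-order lower bound of [MV20]. We know of no earlier super-constant lower bound on the number of passes for parameter-free triangle counting.

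Our gadget is an unbalanced version of the disjointness gadgets of [CJ17, BC17]. Its most unbalanced case corresponds to the one-pass bounds $\Omega(m)$ of [BOV13] and $\Omega(m^3/T^2)$ of [BFKP16]. Lopsided disjointness is studied in [MNSW98, Păt11]; we prove the small-advantage form that we need by the method of [BJKS04]. A precursor of the batch construction of [AW24] appears in [AKP22].

Our estimator combines known sampling primitives: vertex sampling to detect heavy edges [MVV16], neighborhood sampling [PTTW13], and combined vertex and edge sampling [KP17, JK21]. Letting a failed guess justify more space is the principle behind geometric search and the verified algorithms of [EGLM26].

## 2 Preliminaries

**Notation.** Graphs are simple and have $m\ge2$ edges and $\mathrm{poly}(m)$ vertices. A word has $O(\log m)$ bits. We always have $T\le m^{3/2}$. We write $t_e$ for the number of triangles containing the edge $e$, so $\sum_e t_e=3T$. For $1\le b\le a\le m$, define

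$$\tau_m(a,b):=\min\left\{\frac{m^2}{ab},\ \frac{m^{3/2}}{\sqrt{ab}}\right\}.$$

We omit the subscript when it equals $m$. The first term attains the minimum exactly when $ab\ge m$. The function $S$ is decreasing on the positive reals, and

$$S(\tau(a,b))=\sqrt{ab},\qquad S(t/c)\le c\cdot S(t)\quad\text{for all } c\ge1. \tag{2}$$

### 2.1 The Parameter-Free Multi-pass Streaming Model

A $P$-pass algorithm is given $m$ and the vertex set. It reads the edges at most $P$ times, in the same adversarial order each time. Its *state* between consecutive edges is a binary string of variable length. The *space* of a run is the largest length of a state in that run, and is a random variable.

In the lower bounds, the algorithm may be non-uniform, and it has free access to its position in the stream and to an unlimited random string. Our algorithms do not need these allowances.

A *space profile* is any function $\sigma:\{1,\dots,\lfloor m^{3/2}\rfloor\}\to[1,\infty)$. An algorithm *respects* $\sigma$ if its expected space is at most $\sigma(T)$ on every stream with $T\ge1$ triangles. We place no restriction on its space on triangle-free graphs. Note that a multiplicative approximation of $T$, with any finite ratio, decides whether $T=0$.

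### 2.2 Two Standard Building Blocks

The next two lemmas are close to known statements, and we prove them in Appendix B. The first provides our gadget.

**Lemma 2.1.** *Let $1\le b\le a\le\bar m$ and $1\le t\le\lceil\tau_{\bar m}(a,b)/8\rceil$ be integers. There is a tripartite graph with parts $U,V,W$ and exactly $t$ triangles such that*

$$|V||W|\le\bar m,\qquad a\,|U||V|\le3\bar m,\qquad b\,|U||W|\le 3\bar m.$$

The second is the sketch of [JG05]; see also [MMPS11].

**Lemma 2.2.** *In one pass and $O(1)$ words, one can compute a random variable with mean $T$ and variance $O(m^3)$.*

## 3 Main Result

We first describe the hard instances. They are built from the following pair of distributions over sets $X,Y\subseteq[b]\times[a/b]$, where $b$ divides $a$.

> **Distributions $\mathsf{No}(a,b)$ and $\mathsf{Yes}(a,b)$.** All choices below are independent. To sample from $\mathsf{No}(a,b)$, start with empty sets and do the following for each row $k\in[b]$.
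>
> 1. Pick $I_k\in[a/b]$ and $M_k\in\{0,1\}$ uniformly.
> 2. Add each element $(k,i)$ with $i\neq I_k$ to $X$ with probability $1/2$.
> 3. With probability $1/2$, add $(k,I_k)$ to one of the sets: to $X$ if $M_k=0$, and to $Y$ if $M_k=1$.
>
> To sample from $\mathsf{Yes}(a,b)$, do the same, then pick a uniform row $k$ and add $(k,I_k)$ to both sets.

We always have $|X|\le a$ and $|Y|\le b$. The intersection has size $0$ under $\mathsf{No}$ and size $1$ under $\mathsf{Yes}$.

Now fix a number $L$ of batches and let $\bar m:=\lfloor m/(8L)\rfloor$. Call positive integers $(a_p,b_p,T_p)_{p\in[L]}$ *admissible* if, for every $p$,

$$b_p\text{ divides }a_p,\qquad a_p\le\bar m,\qquad T_p\le\lceil\tau_{\bar m}(a_p,b_p)/8\rceil.$$

> **Distributions $\mathcal D_0,\mathcal D_1,\dots,\mathcal D_L$ over streams**, for admissible parameters.
>
> 1. In $\mathcal D_j$, draw the pairs $(X_p,Y_p)$ for $p\in[L]$ independently: from $\mathsf{Yes}(a_p,b_p)$ if $p=j$, and from $\mathsf{No}(a_p,b_p)$ otherwise.
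> 2. Let $H_p$, with parts $U,V,W$, be the graph of Lemma 2.1 for $(a_p,b_p,T_p)$. Batch $B_p$ has its own copies of $V$ and $W$, and a copy $U_z$ of $U$ for each $z\in[b_p]\times[a_p/b_p]$.
>    - Its **first half** lists the $V$–$W$ edges of $H_p$. Then, for each $z\in X_p$, it lists a copy of the $U$–$V$ edges between $U_z$ and $V$.
>    - Its **second half** lists, for each $z\in Y_p$, a copy of the $U$–$W$ edges between $U_z$ and $W$.
>    - Each half is padded to exactly $4\bar m$ edges using a matching on vertices reserved for that half.
> 3. The stream is $B_L,B_{L-1},\dots,B_1$, followed by a fixed matching of $m-8L\bar m$ edges on new vertices.

**Observation 3.1.** *These streams have exactly $m$ edges, on a fixed set of at most $3m$ vertices. Under $\mathcal D_0$ we have $T=0$, and under $\mathcal D_p$ for $p\in[L]$ we have $T=T_p$.*

*Proof.* By Lemma 2.1, each half has at most $4\bar m$ edges before padding. A batch uses at most $5\bar m$ gadget vertices and $16\bar m$ padding vertices. The total is at most $21L\bar m+2(m-8L\bar m)\le3m$.

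A triangle in $B_p$ has one vertex in each of $V$, $W$ and some $U_z$, which forces $z\in X_p\cap Y_p$. Each such $z$ yields one copy of $H_p$. ∎

The next definition describes how quickly an algorithm that respects $\sigma$ can enlarge its memory.

**Definition 3.2.** For $K\ge1$, the *$K$-ladder* of a profile $\sigma$ is the sequence given by $s_{-1}=s_0=1$ and

$$s_{p+1}=\min\Big(\{m\}\cup\big\{K\sigma(t):\ t\in\mathbb Z,\ 1\le t\le\tau(s_p,s_{p-1})/K\big\}\Big).$$

The ladder is non-decreasing, because by induction the range of $t$ can only shrink. Our two main theorems say that the required number of passes is the number of steps the ladder takes to reach $m$, up to the slack $K$ and logarithmic factors in the space.

**Theorem 1.** *Let $P\ge1$ and $K=(100P)^6$. Suppose the $K$-ladder of $\sigma$ has $s_P<m$. Then no $P$-pass algorithm that respects $\sigma$ can distinguish, with success probability at least $2/3$, triangle-free graphs from graphs with exactly $\max\{1,\lfloor\tau(s_P,s_{P-1})/K\rfloor\}$ triangles.*

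**Theorem 2.** *Let $1\le P\le m$ and $\varepsilon\in(0,1)$, and let $(s_p)$ be the $1$-ladder of $\sigma$. There is a $P$-pass algorithm whose output $\widehat T$ satisfies, with probability at least $1-m^{-2}$,*

$$|\widehat T-T|\le\begin{cases}\varepsilon T&\text{if }s_P=m,\\ \varepsilon\max\{T,\tau(s_P,s_{P-1})\}&\text{if }s_P<m.\end{cases}$$

*If $T\ge1$, its space is $O(\varepsilon^{-2}\sigma(T)\log^2m)$, both in expectation and with probability at least $1-m^{-2}$.*

**Corollary 3.3** (Formalization of Result 1). *Let $1\le P\le m$ and $\alpha\ge1$.*

1. *If a $P$-pass algorithm respects $\alpha S$ and decides whether $T=0$ with probability at least $2/3$, then $\alpha\ge m^{1/x_P}/\big(2(100P)^{12}\big)$.*
2. *There is a $P$-pass algorithm that respects $O(\varepsilon^{-2}m^{1/x_P}\log^2m)\cdot S$ and outputs a $(1\pm\varepsilon)$-approximation of $T$ with probability at least $1-m^{-2}$.*

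*Hence, for constant $\varepsilon$, expected space $\widetilde O(S(T))$ takes $\Theta(\log m/\log\log m)$ passes.*

*Proof.* For part 1, take the $K$-ladder of $\alpha S$ with $K=(100P)^6$. We claim that

$$s_{p+1}\le2K^2\alpha\sqrt{s_ps_{p-1}}.$$

Write $\tau=\tau(s_p,s_{p-1})$. If $\tau\ge K$, use $t=\lfloor\tau/K\rfloor\ge\tau/(2K)$ in Definition 3.2 and apply (2). If $\tau<K$, then $\sqrt{s_ps_{p-1}}=S(\tau)\ge S(K)\ge m/K$, so the right side is at least $m$. This proves the claim.

By induction and (1), $s_P\le(2K^2\alpha)^{x_P}$. Theorem 1 forces $s_P=m$, which gives part 1.

For part 2, let $\alpha=m^{1/x_P}$ and take the $1$-ladder of $\alpha S$. Since $S$ is decreasing, (2) gives $s_{p+1}\ge\min\{m,\alpha\sqrt{s_ps_{p-1}}\}$. If $s_P<m$, induction would give $s_P\ge\alpha^{x_P}=m$, a contradiction. So $s_P=m$ and Theorem 2 applies.

The last assertion follows because $2P/3\le x_P\le P$. ∎

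For $P\ge\log m$ we have $m^{1/x_P}=O(1)$. The two parts therefore determine the overhead up to polylogarithmic factors for every $P$.

**Remark 3.4.** The same calculation handles the profile $\alpha(m+T)/\sqrt T$ of [EGLM26]. For $t\ge 1$, the minimum of $(m+T)/\sqrt T$ over integers $1\le T\le t$ lies between $\max\{\sqrt m,S(t)\}$ and four times that quantity. So $\sqrt{s_ps_{p-1}}$ is replaced by $\max\{\sqrt m,\sqrt{s_ps_{p-1}}\}$ in the recurrences above, and $\alpha^{x_p}$ is replaced by $\alpha^{1+x_{p-2}}\sqrt m$. The optimal overhead for this profile is $m^{1/(2+2x_{P-2})}$, up to polylogarithmic factors.

An algorithm that may exceed its budget with constant probability need not have small expected space, so Theorem 1 does not cover it. Our last theorem shows that it still needs $\Omega(\log m/\log\log m)$ passes for a polylogarithmic overhead.

**Theorem 3.** *Let $\alpha\ge1$, and suppose a $P$-pass algorithm has the following guarantees.*

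- *If $T=0$, then with probability at least $2/3$ it answers "triangle-free".*
- *If $1\le T\le m$, then with probability at least $2/3$ it both answers "not triangle-free" and uses space at most $\alpha m/\sqrt T$.*

*Then $\alpha\ge m^{1/(8P)}/(4\cdot10^6P^2)$.*

Section 4 proves two auxiliary lemmas. Section 5 proves Theorems 1 and 3, and Section 6 proves Theorem 2.

## 4 Auxiliary Lemmas for Unbalanced Resources

The two lemmas of this section explain the threshold $\tau(a,b)$, one from each side. Neither involves adapting to an unknown $T$.

In the first lemma, Alice holds $X$ and Bob holds $Y$. A protocol may use public coins and any number of rounds, and the speaker and length of each message are fixed in advance.

**Lemma 4.1** (Lopsided disjointness with small advantage). *Suppose Alice sends at most $A$ bits and Bob sends at most $B$ bits, the last of which is the output. Then the probabilities of output $1$ under $\mathsf{Yes}(a,b)$ and under $\mathsf{No}(a,b)$ differ by at most*

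$$\tfrac52\left(\sqrt{A/a}+\sqrt{B/b}\right).$$

*Proof.* By averaging, we may assume that the protocol is deterministic. Let $\Pi$ be its transcript, let $D=(I_k,M_k)_{k\in[b]}$, and let $D_{-k}$ be $D$ without row $k$. All information quantities are taken under $\mathsf{No}(a,b)$. Given $D$, all membership bits of $X$ and $Y$ are independent.

Consider a triple $w=(k,i,d)$, where $(k,i)$ is an element and $d$ is a value of $D_{-k}$. For $u,v\in\{0,1\}$, let $\Pi_w^{uv}$ be the distribution of the transcript on the following input:

- the rows other than $k$ are drawn from $\mathsf{No}(a,b)$ conditioned on $D_{-k}=d$;
- the element $(k,i)$ has membership bit $u$ in $X$ and $v$ in $Y$;
- every other element of row $k$ is in $X$ independently with probability $1/2$, and is not in $Y$.

For fixed $w$, each player can sample the rest of their own input privately. We thus have a private-coin protocol on the inputs $(u,v)$. With $h$ denoting Hellinger distance, put

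$$h_A(w)=h(\Pi_w^{00},\Pi_w^{10}),\qquad h_B(w)=h(\Pi_w^{00},\Pi_w^{01}).$$

The cut-and-paste property and the triangle inequality (Fact A.2) give

$$h(\Pi_w^{00},\Pi_w^{11})=h(\Pi_w^{10},\Pi_w^{01})\le h_A(w)+h_B(w). \tag{3}$$

From now on $w$ is random, with $(k,i)$ and $d$ uniform.

*Alice's side.* Given $Y$, the transcript is determined by the bits Alice sends. By Fact A.1,

$$A\ge \mathbb I(X;\Pi\mid D,Y)\ge \mathbb I(X;\Pi\mid D)\ge\sum_{k,i}\mathbb I(X_{k,i};\Pi\mid D),$$

where $X_{k,i}$ is the membership bit of $(k,i)$. Condition on $M_k=0$, on $D_{-k}=d$, and on any value of $I_k$. Then row $k$ of $X$ is uniform and row $k$ of $Y$ is empty. So $X_{k,i}$ is a uniform bit, and given $X_{k,i}=u$ the transcript has distribution $\Pi^{u0}_{(k,i,d)}$. Since $\Pr(M_k=0)=1/2$, Fact A.2 yields $A\ge\frac a2\,\mathbb E_w[h_A(w)^2]$.

*Bob's side.* In the same way, $B\ge\sum_k\mathbb I(Y_k;\Pi\mid D)$, where $Y_k$ here denotes row $k$ of $Y$. Condition on $M_k=1$, $I_k=i$ and $D_{-k}=d$. Then $Y_k$ is described by a uniform bit $v$, and given $v$ the transcript has distribution $\Pi^{0v}_{(k,i,d)}$. Hence $B\ge\frac b2\,\mathbb E_w[h_B(w)^2]$.

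*Conclusion.* The transcript has distribution $\mathbb E_w[\Pi_w^{11}]$ under $\mathsf{Yes}(a,b)$, and $\mathbb E_w[\frac12\Pi_w^{00}+\frac14\Pi_w^{10}+\frac14\Pi_w^{01}]$ under $\mathsf{No}(a,b)$. Compare each of them with $\mathbb E_w[\Pi_w^{00}]$. By (3), Fact A.2 and Jensen's inequality, their total variation distance is at most

$$\sqrt2\cdot\tfrac54\cdot\mathbb E_w[h_A(w)+h_B(w)]\le\tfrac{5\sqrt2}4\left(\sqrt{2A/a}+\sqrt{2B/b}\right).\qquad∎$$

The second lemma gives the matching estimator.

**Lemma 4.2** (Unbalanced two-pass estimator). *Let $1\le b\le a\le m$ be reals and let $\varepsilon\in(0,1)$. There is a two-pass algorithm that always uses $O(\varepsilon^{-2}b\log m)$ words in its first pass and $O(\varepsilon^{-2}a\log m)$ words in its second. With probability at least $1-m^{-3}$, its output satisfies*

$$|\widehat T-T|\le\varepsilon\max\{T,\tau(a,b)\}.$$

*If $b=1$, the first pass is not needed.*

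*Proof.* Write $\tau=\tau(a,b)$. It suffices to construct a *basic estimator* with mean $T$ and variance $O(T^2+\tau^2)$, whose expected space is $O(b)$ words in the first pass and $O(a)$ words in the second.

To see this, form a group of $O(\varepsilon^{-2})$ independent copies. By Chebyshev's inequality, their average has the required accuracy with probability at least $0.9$. Stop the group, and let it output $0$, if in either pass it exceeds $20$ times the bound on its expected space. This happens with probability at most $0.1$. The median of $O(\log m)$ independent groups then satisfies the lemma.

For $b=1$ we have $\tau^2=m^3/a$, so the average of $\lceil a\rceil$ copies of Lemma 2.2 is a one-pass basic estimator. For general $b$ we distinguish two cases. Vertices are always sampled using pairwise independent hash functions. Sampling probabilities may be rounded up to powers of two, which changes the space by a constant factor and preserves all variance bounds below.

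**Case A: $ab\ge m$, so $\tau=m^2/(ab)$.** Let $r=b/m$ and $q=a/m$.

In the first pass, draw two independent vertex samples $Z$ and $Z'$ at rate $r$, and store all edges incident to them. This takes $O(b)$ words in expectation. Call an edge *marked* if it forms a triangle with some vertex of $Z$. After the first pass, we can test whether any given edge is marked.

In the second pass, maintain counters $Q_1$ and $Q_2$, and process each edge $e$ as follows.

- If $e$ is marked, consider each $w\in Z'$ that forms a triangle with $e$. Add $1/(rk)$ to $Q_1$, where $k\in\{1,2,3\}$ is the number of marked edges of that triangle.
- If $e$ is unmarked, add $1/q^2$ to $Q_2$ for each pair of previously *kept* edges that forms a triangle with $e$. Then keep $e$ independently with probability $q$.

The expected space is $O(a)$ words. Given $Z$, the mean of $Q_1$ is the number of triangles with a marked edge, and the mean of $Q_2$ is the number of remaining triangles. The two counters are independent given $Z$. So $Q_1+Q_2$ has mean $T$ and variance $\mathbb E[\mathrm{Var}(Q_1\mid Z)]+\mathbb E[\mathrm{Var}(Q_2\mid Z)]$.

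Let $N$ be the number of marked edges, so $\mathbb E[N]\le\sum_e rt_e=3rT$. We can write $Q_1=\frac1r\sum_{w\in Z'}\mu_w$, where the weights $\mu_w\ge0$ are determined by $Z$ and satisfy $\mu_w\le N$ and $\sum_w\mu_w\le T$. Therefore

$$\mathbb E[\mathrm{Var}(Q_1\mid Z)]\le\frac1r\,\mathbb E\Big[\sum_w\mu_w^2\Big]\le\frac{T\,\mathbb E[N]}r\le3T^2.$$

Given $Z$, two distinct triangles contribute independently to $Q_2$ unless they share an unmarked edge, in which case their covariance is at most $1/q$. By Chebyshev's inequality, an edge with $t_e\ge1$ is unmarked with probability at most $1/(rt_e)$. Hence

$$\mathbb E[\mathrm{Var}(Q_2\mid Z)]\le\frac T{q^2}+\frac1q\sum_et_e^2\Pr(e\text{ is unmarked})\le\frac T{q^2}+\frac{3T}{qr}\le4T\tau.$$

So $Q_1+Q_2$ is a basic estimator.

**Case B: $ab<m$, so $\tau=m^{3/2}/\sqrt{ab}$.** Let $\kappa=\sqrt{mb/a}$, which lies in $[1,\sqrt m]$.

For an oriented edge $(x,y)$, let $f(x,y)$ be the number of edges incident to $y$ that arrive after $xy$ within a pass. If the last edge of a triangle $xyz$ is $yz$, call $x$ its *apex*, and call $(x,y)$ and $(x,z)$ its *legs*. A triangle is *low* if some leg has $f\le\kappa$, and *high* otherwise. The *handle* of a low triangle is its earliest leg with $f\le\kappa$.

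*Low triangles.* In the first pass, sample a uniform oriented edge $(x,y)$, compute $f(x,y)$, and reservoir-sample one of the later edges $yz$ at $y$. Record the positions of both edges. In the second pass, look for $xz$, and record its position and $f(x,z)$. Output $2m\,f(x,y)$ if $xyz$ is a low triangle with handle $(x,y)$. Output $0$ otherwise, including when $f(x,y)=0$.

A low triangle with handle $(x,y)$ is found with probability $1/(2m\,f(x,y))$. So the mean of the output is the number of low triangles, and its second moment is at most $2m\kappa T$. Let $Q_1$ be the average of $\lceil b\rceil$ independent copies. It uses $O(b)$ words and has variance at most $2m\kappa T/b=2T\tau$.

*High triangles.* Here we use only the second pass. Let $\rho=m/\tau\le1$ and $q=1/\kappa$. Sample vertices at rate $\rho$. Keep each oriented edge $(x,y)$ whose tail $x$ is sampled, independently with probability $q$, and maintain a counter for $f(x,y)$. The expected number of kept edges is $2m\rho q=2a$.

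A triangle is *caught* if both its legs are kept, which we detect when its last edge arrives. Maintain the number $C$ of caught triangles and, by reservoir sampling, a uniformly random one of them. At the end of the pass, the counters tell us whether this triangle is high. Set $Q_2=C/(\rho q^2)$ if it is, and $Q_2=0$ if it is not or if $C=0$.

Let $C'$ be the number of caught high triangles. Then $\mathbb E[Q_2]=\mathbb E[C']/(\rho q^2)$ is the number of high triangles, and

$$\mathbb E[Q_2^2]=\frac{\mathbb E[CC']}{(\rho q^2)^2}=\sum_{\Delta}\ \sum_{\Delta'\text{ high}}\frac{\Pr(\Delta\text{ and }\Delta'\text{ are caught})}{(\rho q^2)^2}.$$

Fix any triangle $\Delta$, and split the inner sum into four parts.

1. *The apexes differ.* The two events are independent, so each term is $1$. The total is at most $T$.
2. *Same apex and no common leg.* Each term is $1/\rho$. The triangle $\Delta'$ is determined by its last edge, so the total is at most $m/\rho=\tau$.
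3. *Exactly one common leg.* Each term is $1/(\rho q)$. There are two choices for the common leg, and $\Delta'$ is then determined by its third vertex. As $\Delta'$ is high, that vertex has degree more than $\kappa$, which leaves at most $2m/\kappa$ choices. The total is at most $4m/(\kappa\rho q)=4\tau$.
4. *$\Delta'=\Delta$.* The term is $1/(\rho q^2)=\kappa^2/\rho\le\tau$.

Thus $\mathbb E[Q_2^2]\le T^2+6T\tau$. Computing $Q_1$ and $Q_2$ independently, their sum is a basic estimator. ∎

## 5 The Multi-Pass Lower Bound: Proofs of Theorems 1 and 3

We begin with Theorem 1. Suppose for a contradiction that ALG is an algorithm of the kind it excludes. We may assume that ALG always makes exactly $P$ passes.

**Parameters.** We use $L=P+1$ batches. For each $p\in[P]$ we have $s_p\le s_P<m$, so Definition 3.2 provides an integer $T_p$ with

$$1\le T_p\le\tau(s_{p-1},s_{p-2})/K\qquad\text{and}\qquad \sigma(T_p)=s_p/K.$$

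Let $T_{P+1}=\max\{1,\lfloor\tau(s_P,s_{P-1})/K\rfloor\}$. For $p\in[P]$, define

$$\theta_p:=10P\cdot\sigma(T_p),\qquad c_p:=P\,(\lfloor\theta_p\rfloor+1),$$

and set $c_{-1}=c_0=1$. Both sequences are non-decreasing, because the ladder is. Finally, for $p\in[P+1]$, let

$$b_p:=2500P^2c_{p-2},\qquad a_p:=b_p\,\lceil c_{p-1}/c_{p-2}\rceil.$$

Then $2500P^2c_{p-1}\le a_p\le5000P^2c_{p-1}$.

**Claim 5.1.** *These parameters are admissible.*

*Proof.* We have $m>s_1\ge K$, so $\bar m\ge m/(32P)$. Since $\theta_p\ge10$, we also have $c_p\le11P^2s_p/K$ for $p\in[P]$. It follows that

$$a_p\le5000P^2c_P\le55000P^4m/K\le\bar m.$$

It also follows that $c_p\le s_p$ for all $-1\le p\le P$. Thus $a_p\le5000P^2s_{p-1}$ and $b_p\le5000P^2s_{p-2}$, and so

$$\frac{\tau_{\bar m}(a_p,b_p)}8\ge\frac{\tau(s_{p-1},s_{p-2})}{8\,(32P)^2\,(5000P^2)^2}\ge\frac{\tau(s_{p-1},s_{p-2})}K.$$

Each $T_p$ either equals $1$ or is at most the right side. ∎

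**Additional notation.** We write $\Pr_j$ for probability over a stream from $\mathcal D_j$ and the coins of ALG. For $p\in[P]$, *checkpoint $p$* is the moment in pass $p$ just before the first edge of $B_p$ is read. Checkpoint $P+1$ is the end of the run.

For $p\in[P]$, a run is **radical at $p$** if some state up to and including checkpoint $p$ is longer than $\theta_p$. Otherwise it is **conservative at $p$**. We borrow these terms from [AW24]. Define the following events.

- $\mathcal E_p$, for $p\in[P]$: the run is conservative at $1,\dots,p-1$ and radical at $p$.
- $\mathcal E_{P+1}$: the run is conservative at $1,\dots,P$ and answers "triangle-free".

**The strategy of the proof.** Every run that answers "triangle-free" lies in one of these events. We show that $\mathcal E_p$ has almost the same probability under $\mathcal D_0$ and $\mathcal D_p$, since a conservative run learns little about $B_p$ before checkpoint $p$. We then show that $\mathcal E_p$ is unlikely under $\mathcal D_p$.

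### 5.1 The Conservative Case

**Lemma 5.2.** *For every $p\in[P+1]$, we have $|\Pr_0(\mathcal E_p)-\Pr_p(\mathcal E_p)|\le1/(10P)$.*

*Proof.* The event $\mathcal E_1$ is determined before any edge of $B_1$ is read, so for $p=1$ the difference is zero. For $p\ge2$ we use the following protocol.

> **A protocol that decides $\mathcal E_p$.** Alice holds $X_p$, which determines the first half of $B_p$. Bob holds $Y_p$, which determines the second half.
>
> 1. Using public coins, draw the random string of ALG, and draw every other batch from its $\mathsf{No}$ distribution.
> 2. For $i=1,\dots,p-1$:
>    - Alice runs ALG up to the end of the first half of $B_p$ in pass $i$, and sends the state to Bob.
>    - Bob runs ALG on the second half of $B_p$. If $i<p-1$, he sends the state back.
> 3. Bob continues alone up to checkpoint $p$. If $p\le P$, he outputs $1$ exactly when he sees a state longer than $\theta_p$. If $p=P+1$, he outputs $1$ exactly when ALG answers "triangle-free".
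>
> **Abort rule.** If at any time a player computes a state that makes the run radical at some $i<p$, then all remaining states are replaced by the message "abort", and the output is $0$.

Bob can carry out step 3, since no edge of $B_p$ is read between the end of $B_p$ in pass $p-1$ and checkpoint $p$.

The protocol aborts exactly when the run is radical at some $i<p$. If it does not abort, all states up to checkpoint $p-1$ have length at most $\theta_{p-1}$, and Bob sees all later states up to checkpoint $p$. As the thresholds are non-decreasing, the output is the indicator of $\mathcal E_p$.

To bound the communication, we use the order of the batches. For $i<p$, batch $B_p$ precedes $B_i$, so the states sent during pass $i$ occur no later than checkpoint $i$. Each of these messages is therefore either "abort" or a string of length at most $\theta_i$, and can be encoded in exactly $\lfloor\theta_i\rfloor+1$ bits.

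Alice sends messages in passes $1,\dots,p-1$, for a total of at most $c_{p-1}$ bits. Bob sends messages in passes $1,\dots,p-2$ and one output bit, for a total of at most $c_{p-2}$ bits.

The simulated stream has distribution $\mathcal D_0$ on inputs from $\mathsf{No}(a_p,b_p)$, and $\mathcal D_p$ on inputs from $\mathsf{Yes}(a_p,b_p)$. By Lemma 4.1, the difference in the statement is at most

$$\frac52\left(\sqrt{\frac{c_{p-1}}{a_p}}+\sqrt{\frac{c_{p-2}}{b_p}}\right)\le\frac52\cdot\frac2{50P}=\frac1{10P}.\qquad∎$$

### 5.2 The Radical Case

**Lemma 5.3.** *For every $p\in[P]$, we have $\Pr_p(\mathcal E_p)\le1/(10P)$.*

*Proof.* By Observation 3.1, every stream in the support of $\mathcal D_p$ has exactly $T_p$ triangles. The expected space of ALG under $\mathcal D_p$ is therefore at most $\sigma(T_p)$. On $\mathcal E_p$, the space exceeds $\theta_p=10P\sigma(T_p)$. Markov's inequality gives the bound. ∎

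### 5.3 Putting Everything Together: Proof of Theorem 1

Under $\mathcal D_{P+1}$ the answer "triangle-free" is wrong, so $\Pr_{P+1}(\mathcal E_{P+1})\le1/3$. Under $\mathcal D_0$ it is right. Lemmas 5.2 and 5.3 now give

$$\frac23\le\sum_{p=1}^{P+1}\Pr\nolimits_0(\mathcal E_p)\le\frac{P+1}{10P}+\sum_{p=1}^{P+1}\Pr\nolimits_p(\mathcal E_p)\le\frac15+\frac1{10}+\frac13<\frac23.$$

This contradiction proves Theorem 1. ∎

### 5.4 Space Bounds That May Fail: Proof of Theorem 3

If the space bound may fail with probability $1/3$, the algorithm can gamble at every scale, and the sum above is of no use. We use more batches and argue that *most* of them must be skipped.

Suppose for a contradiction that $(4\cdot10^6P^2\alpha)^{4P}<\sqrt m$. Let $L=4P$. The assumption implies $m\ge32P$, so $\bar m\ge m/(64P)$. Set $\theta_0=\sqrt m$, and for $p\in[L]$ set

$$a_p=b_p=\lceil10^4P\theta_{p-1}\rceil,\qquad T_p=\left\lceil\frac{\bar m^2}{8a_p^2}\right\rceil,\qquad\theta_p=\sqrt8\,\alpha\,\frac m{\bar m}\,a_p.$$

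Then $\theta_{p-1}\le\theta_p\le4\cdot10^6P^2\alpha\,\theta_{p-1}$. Hence $\theta_L\le m$, which gives $a_p\le\bar m$ for all $p$. Since $a_p^2\ge m\ge\bar m$, we have $\tau_{\bar m}(a_p,b_p)=\bar m^2/a_p^2$, so the parameters are admissible. Moreover, $T_p\le m$ and $\alpha m/\sqrt{T_p}\le\theta_p$.

Number the states of a run $0,1,\dots,Pm$, so that step $u$ reads an edge and produces state $u$. Let $u_p$ be the index of the first state longer than $\theta_p$, or $Pm$ if there is none. *Epoch $p$* consists of the steps $u$ with $u_{p-1}<u\le u_p$. Say that $B_p$ is *skipped* if none of its edges is read during epoch $p$.

**Claim 5.4.** *In every run, at least $3P$ batches are skipped.*

*Proof.* For each batch $B_p$ that is not skipped, choose a step of epoch $p$ that reads one of its edges. If $p<p'$, the step chosen for $p$ precedes the step chosen for $p'$. Within a pass, however, $B_{p'}$ precedes $B_p$. So the chosen steps lie in distinct passes, and there are at most $P$ of them. ∎

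Let $\mathcal F_p$ be the event that both of the following hold:

- $B_p$ is skipped;
- the run uses more than $\theta_p$ space or answers "triangle-free".

By Claim 5.4, a run that answers "triangle-free" lies in at least $3P$ of these $4P$ events. Thus $\sum_p\Pr_0(\mathcal F_p)\ge2P$, and we can fix $p$ with $\Pr_0(\mathcal F_p)\ge1/2$. Under $\mathcal D_p$, the event $\mathcal F_p$ violates the guarantee of the algorithm, so $\Pr_p(\mathcal F_p)\le1/3$.

On the other hand, $\mathcal F_p$ can be decided with little communication. The players simulate the run as in Lemma 5.2, exchanging states after each half of $B_p$, until one of them computes state $u_{p-1}$. (In the last pass, Bob finishes the run himself.) The player who computes state $u_{p-1}$ continues alone on public edges, until one of two things happens.

- State $u_p$ is reached. Then $B_p$ is skipped. Either this state is longer than $\theta_p$ or the run has ended, so the player knows whether $\mathcal F_p$ holds.
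- State $u_p$ has not been reached, and the next edge belongs to $B_p$. Then $\mathcal F_p$ fails.

All remaining messages carry the verdict, and Bob outputs it.

Every message is one of two verdicts or a state of length at most $\theta_{p-1}$. So each player sends at most $P(\theta_{p-1}+2)\le3P\theta_{p-1}$ bits. Lemma 4.1 now gives

$$\tfrac16\le\Pr\nolimits_0(\mathcal F_p)-\Pr\nolimits_p(\mathcal F_p)\le5\sqrt{3/10^4}<\tfrac1{10},$$

a contradiction. ∎

## 6 The Matching Algorithm: Proof of Theorem 2

Let $(s_p)$ be the $1$-ladder of $\sigma$, and write $\tau_p=\tau(s_p,s_{p-1})$. Let $\mathsf{Est}_p$ be the algorithm of Lemma 4.2 with $a=s_p$, $b=s_{p-1}$ and accuracy $\varepsilon/4$. Since $s_0=1$, the algorithm $\mathsf{Est}_1$ needs no first pass. We run these estimators so that consecutive ones overlap in one pass.

> **The parameter-free algorithm.** For $p=1,\dots,P$:
>
> 1. If $s_p=m$, store the graph during pass $p$, output $T$ exactly, and stop.
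> 2. Otherwise, use pass $p$ as the second pass of $\mathsf{Est}_p$ and, if $p<P$, as the first pass of $\mathsf{Est}_{p+1}$.
> 3. Let $\widehat T_p$ be the output of $\mathsf{Est}_p$. If $\widehat T_p\ge\tau_p/2$ or $p=P$, output $\widehat T_p$ and stop. Otherwise, release the memory of $\mathsf{Est}_p$.

With probability at least $1-Pm^{-3}\ge1-m^{-2}$, every estimate that is computed satisfies

$$|\widehat T_p-T|\le\tfrac\varepsilon4\max\{T,\tau_p\}. \tag{4}$$

Assume for now that this event holds.

**Accuracy.** If $T<\tau_p/4$, then (4) gives $\widehat T_p<\tau_p/2$. So whenever $\widehat T_p\ge\tau_p/2$, we have $\tau_p\le4T$, and the error is at most $\varepsilon T$. Step 1 makes no error. The only other way to stop is in step 3 with $p=P$, which requires $s_P<m$. In that case, (4) gives the stated bound.

**Space.** Both estimators that are active in pass $p$ use $O(\varepsilon^{-2}s_p\log m)$ words in that pass, and so does step 1.

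We claim that if pass $p$ is executed, then $T\le\tau_{p-1}$. For $p=1$ this holds because $\tau_0=m^{3/2}$. For $p\ge2$, if $T>\tau_{p-1}$ then (4) gives $\widehat T_{p-1}\ge3T/4>\tau_{p-1}/2$, and the algorithm would already have stopped.

So if $T\ge1$, then $t=T$ is one of the values allowed in the definition of $s_p$, and $s_p\le\sigma(T)$. The space is therefore $O(\varepsilon^{-2}\sigma(T)\log^2m)$ bits.

Finally, the space never exceeds $O(\varepsilon^{-2}m\log^2m)$, and (4) fails with probability at most $m^{-2}$. Since $\sigma(T)\ge1$, the same bound holds in expectation. ∎

## A Standard Technical Tools

Mutual information is measured in bits.

**Fact A.1** (see [CT06]).

1. If $X$ and $Y$ are independent given $D$, then $\mathbb I(X;\Pi\mid D)\le\mathbb I(X;\Pi\mid D,Y)$.
2. If $X_1,\dots,X_k$ are independent given $D$, then $\mathbb I(X_1,\dots,X_k;\Pi\mid D)\ge\sum_i\mathbb I(X_i;\Pi\mid D)$.

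The Hellinger distance between discrete distributions $\mu$ and $\nu$ is defined by $h(\mu,\nu)^2=1-\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}$.

**Fact A.2** (see [BJKS04]).

1. The function $h$ is a metric, and the total variation distance between $\mu$ and $\nu$ is at most $\sqrt2\,h(\mu,\nu)$.
2. If $Z$ is a uniform bit and $\Pi$ has distribution $\mu_z$ given $Z=z$, then $\mathbb I(Z;\Pi)\ge h(\mu_0,\mu_1)^2$.
3. (Cut-and-paste.) If $\Pi^{uv}$ is the transcript distribution of a private-coin protocol on inputs $u,v\in\{0,1\}$, then $h(\Pi^{00},\Pi^{11})=h(\Pi^{10},\Pi^{01})$.

**Fact A.3** (Hypercontractivity; see [O'D14, Chapter 9]). If $F$ is a polynomial of degree at most $2$ in independent uniform signs, then $\mathbb E[F^6]\le5^6\,\mathbb E[F^2]^3$.

## B Missing Proofs in Section 2.2

### B.1 Proof of Lemma 2.1

Define positive integers

$$(u,v,w)=\begin{cases}\big(1,\ \lfloor\bar m/a\rfloor,\ \lfloor\bar m/b\rfloor\big)&\text{if }ab\ge\bar m,\\[2pt] \big(\lfloor\sqrt{\bar m/(ab)}\rfloor,\ \lfloor\sqrt{\bar mb/a}\rfloor,\ \lfloor\sqrt{\bar ma/b}\rfloor\big)&\text{if }ab<\bar m.\end{cases}$$

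In both cases, each of $vw$, $auv$ and $buw$ is at most $\bar m$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $uvw\ge\tau_{\bar m}(a,b)/8$. As $uvw$ is an integer, $uvw\ge t$.

Write $t=k\,vw+r_1w+r_2$ with $0\le k\le u$, $0\le r_1<v$ and $0\le r_2<w$. Take a complete bipartite graph between $V$ and $W$, with $|V|=v$ and $|W|=w$. Let $U$ consist of:

- $k$ vertices adjacent to all of $V\cup W$;
- one vertex adjacent to $r_1$ vertices of $V$ and to all of $W$;
- one vertex adjacent to one vertex of $V$ and to $r_2$ vertices of $W$.

This graph has exactly $t$ triangles, and $|U|=k+2\le3u$ gives the required bounds. ∎

### B.2 Proof of Lemma 2.2

Give the vertices $12$-wise independent uniform signs $\xi_v$. In one pass, compute $F=\sum_{uv\in E}\xi_u\xi_v$, and output $F^3/6$. The seed and the counter take $O(1)$ words.

The first six moments of $F$ are the same as for fully independent signs. An ordered triple of edges contributes $1$ to $\mathbb E[F^3]$ if it covers every vertex an even number of times, and $0$ otherwise. The former happens exactly when the three edges form a triangle, so $\mathbb E[F^3]=6T$. Finally, $\mathbb E[F^2]=m$, and Fact A.3 gives $\mathbb E[F^6]\le5^6m^3$. ∎
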